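# The Löwner–John problem for forms: contact points and the sharp order of the volume ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^n$ be compact with nonempty interior and let $d$ be even. Among the sublevel sets of forms of degree $d$ that contain $K$, let $G^*=\{g^*\le1\}$ be the one of least volume. Lasserre characterized $g^*$ by contact points, assuming that it is positive definite. We give a characterization without this assumption, and show that his identity holds for every $K$ if and only if $(n-3)(d-2)\le6$. We then determine how small $G^*$ is. Over symmetric convex bodies in a fixed dimension, the worst value of $(\operatorname{vol}G^*/\operatorname{vol}K)^{1/n}-1$ has exact order $d^{-2}$; the previous bound was $o(1/d)$. For $d\ge n^5$ it lies between $cn^2/d^2$ and $Cn^2\log^5n/d^2$.

## 1. Introduction

Two facts make the ellipsoid of minimum volume a useful substitute for a convex body. Finitely many contact points certify its optimality (John [9]), and its volume is controlled by that of the body, the worst symmetric case being the cross-polytope (Barthe [2]). We establish counterparts of both facts in higher degree.

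### The problem for forms

Lasserre [12] studied the following problem.

> $\mathbf P_0$: *minimize $\operatorname{vol}\{g\le1\}$ over the forms $g$ of even degree $d$ that satisfy $g\le1$ on $K$.*

His main theorem [12, Theorem 3.2] gives a unique solution $g^*$. If $g^*$ is interior to the cone of forms with a sublevel set of finite volume, that is, if $g^*$ is positive definite, the theorem also represents the moments of order $d$ of $e^{-g^*}$ by at most $\binom{n+d-1}{d}$ contact points. In the other case he notes only a subgradient condition. The identity has since been quoted without the assumption [1, (4)].

The theorem does not estimate the optimal value. That value is measured by the *$d$-outer volume ratio*
$$\rho_d(K)=\big(\operatorname{vol}G^*/\operatorname{vol}K\big)^{1/n}$$
of Alonso-Gutiérrez, González Merino and Villa [1]. For symmetric convex $K$, the available bounds come from uniform approximation of the norm.

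- Barvinok [3, 4] gives $\rho_d\le\binom{n+d/2-1}{d/2}^{1/d}$. This is $O(\sqrt{n/d})$ for $d\le n$ and $1+O(\frac nd\log\frac dn)$ for $d\ge2n$. Li [13] proved that the first order is sharp for uniform approximation.
- Colbrook [6] recently proved Kroó's conjecture on approximation by forms, following work of Kroó and Szabados [10], Totik [17] and others. His result gives $\rho_d=1+o(1/d)$ for fixed $n$, uniformly in $K$.
- González Merino and Villa [7] announced $\rho_d=1+O(d^{-3/2+\epsilon})$ and asked about the optimal order. That preprint was withdrawn.

### Contribution

(a) We characterize $g^*$ for every $K$. Real zeros of $g^*$ enter the contact identity with negative weights. They are absent for every $K$ exactly when $(n-3)(d-2)\le6$.

(b) For fixed $n\ge2$, the worst value of $\rho_d-1$ over symmetric convex bodies has order $d^{-2}$. For a typical body the exponent cannot be improved either.

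(c) For $d\ge n^5$ we determine the dependence on $n$ up to logarithms. For all $d\ge n$ we also remove the logarithm from Barvinok's uniform bound.

### On the method

We translate every supporting hyperplane's point of contact by a random vector whose density has compactly supported Fourier transform. This produces a random star body containing $K$, with an explicit volume. The expected $d$th power of its gauge turns out to be exponentially close to a form.

Several ingredients come from earlier work. Localized forms built on supporting functionals appear in [17], and bandlimited functions with Taylor truncation in [6]. Applying John's theorem in a tensor space is Barvinok's idea [3]; we do so in exterior powers. Lemma 5.2 adapts the standard $\ell$-position argument [15]. Extra terms on the zeros of an optimal polynomial, above a critical dimension, are familiar in maximum entropy spectral estimation [11, 16].

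## 2. Notation, definitions and preliminary results

### 2.1. Notation and definitions

Throughout, $n\ge2$, $d\ge2$ is even, and $c,C$ are positive absolute constants that may change from line to line. The space $\mathcal H_d$ of forms of degree $d$ has dimension $N=\binom{n+d-1}{d}$. We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, $\sigma$ for the uniform probability on the unit sphere, and $\zeta$ for a standard Gaussian vector.

For a nonnegative $g\in\mathcal H_d$, polar coordinates give
$$\operatorname{vol}\{g\le1\}=\frac{1}{\Gamma(1+n/d)}\int e^{-g}dx,\qquad \int|x|^de^{-g}dx=c_{n,d}\int g^{-1-n/d}d\sigma, \tag{2.1}$$
and $\int ge^{-g}=\frac nd\int e^{-g}$. When $\int|x|^de^{-g}<\infty$ we put $L_g(h)=\int he^{-g}dx$ for $h\in\mathcal H_d$.

A convex body $K=-K$ has a norm $\|\cdot\|$, a polar body $K^\circ$ and a dual norm $\|\cdot\|_*$. Its cone measure is the probability $\sigma_K$ on $\partial K$ for which $dy=n\operatorname{vol}(K)\,s^{n-1}ds\,d\sigma_K(x)$ when $y=sx$. Thus
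$$\operatorname{vol}\{g\le1\}=\operatorname{vol}(K)\int g^{-n/d}d\sigma_K. \tag{2.2}$$
We fix a measurable odd map $z\mapsto\ell_z\in K^\circ$, constant on open rays, with $\langle\ell_z,z\rangle=\|z\|$. So $\ell_z$ is a subgradient of the norm at $z$.

A *$\tau$-kernel* is an even probability density whose Fourier transform is supported in $\tau K^\circ$. If $\psi\ne0$ is real, even, bounded and supported in $\frac\tau2K^\circ$, then $P_\psi=|\hat\psi|^2/\int|\hat\psi|^2$ is a $\tau$-kernel. If $\psi$ is also Lipschitz and $U$ has density $P_\psi$, Plancherel's theorem gives
$$\mathbb E\langle v,U\rangle^2=\int(\partial_v\psi)^2\Big/\int\psi^2, \tag{2.3}$$
where $\partial_v$ is the derivative along $v$.

### 2.2. Some preliminary results

Besides the existence and uniqueness of $g^*$ [12], we use the following known facts. In them $K$ is a symmetric convex body.

**(F1)** (John [9].) If a compact set $S$ spans $\mathbb R^m$, there are finitely many $v_i\in S$ and $c_i>0$ with $\sum c_i=m$ and $vv^T\preceq\sum c_iv_iv_i^T$ for all $v\in S$. Also, after a linear change of coordinates, which preserves $\rho_d(K)$,
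$$|x|\le\|x\|\le\sqrt n\,|x|,\qquad\text{that is,}\qquad B\subset K^\circ\subset\sqrt nB. \tag{2.4}$$

**(F2)** (Barvinok [3], [4, Theorem 2.2].) There is $q\in\mathcal H_d$ with $\|x\|^d\le q(x)\le M\|x\|^d$, where $M=\binom{n+d/2-1}{d/2}$. Note that $M\le(e(1+2n/d))^{d/2}$, and that $M\le(e(1+d/2n))^n\le e^{d/2}$ when $d\ge5n$.

**(F3)** (Bernstein's inequality [14, Ch. 3].) Every $\tau$-kernel $P$ satisfies $\int|\partial_x^kP|\le(\tau\|x\|)^k$.

**(F4)** (Bourgain–Milman [5], Santaló and Urysohn; see [15].)
$$(c/n)^n\le\operatorname{vol}K\operatorname{vol}K^\circ\le(\operatorname{vol}B)^2,\qquad(\operatorname{vol}K/\operatorname{vol}B)^{1/n}\le\int\|\theta\|_*\,d\sigma .$$

**(F5)** (Pisier's $K$-convexity estimate [15, Ch. 2–3].) For every $n\times n$ matrix $S$,
$$(\mathbb E\|S\zeta\|^2)^{1/2}\le C\log n\,\sup\{\operatorname{tr}(S^TT):\ \mathbb E\|T\zeta\|_*^2\le1\}.$$

**(F6)** (Gruber [8].) If $\partial K$ is $C^2$ with positive curvature, there is $c_K>0$ such that $\operatorname{vol}(K\setminus\Pi)\ge c_Km^{-2/(n-1)}$ for every polytope $\Pi\subset K$ with at most $m$ vertices.

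### 2.3. Forms from sampling rules

Let $K$ be a symmetric convex body. A *sampling rule of bandwidth $\tau$* consists of a $\sigma$-finite measure space $(\Omega,d\omega)$, a measurable map $\omega\mapsto\xi_\omega\in K^\circ$, and probability densities $p(\cdot,y)$ on $\Omega$, smooth in $y\in\mathbb R^n$, such that
$$\int|\partial_x^kp(\omega,y)|\,d\omega\le(\tau\|x\|)^k\qquad(x,y\in\mathbb R^n,\ k<d).$$
The derivatives act on $y$. To such a rule we attach
$$b(y)=\int_{\{\langle\xi_\omega,y\rangle\ge1\}}p(\omega,y)\,d\omega,\qquad\phi(x)=\frac d2\int_{\mathbb R}b(sx)\,|s|^{-d-1}ds. \tag{2.5}$$
We have $0\le b\le1$, and $b(y)=0$ when $\|y\|<1$. Hence $\phi$ is $d$-homogeneous and $0\le\phi\le\|\cdot\|^d$.

**Lemma 2.1.** *Let $d\ge5n$, and let $\phi$ be a finite convex combination of functions (2.5) coming from rules of bandwidth $d/20$. Then there is $g\in\mathcal H_d$ with*
$$(1+2e^{-d/2})^{-1}\phi\le g\le\|\cdot\|^d.$$
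*Consequently*
$$\log\rho_d(K)\le e^{-d/2}+\frac1n\log\int\phi^{-n/d}d\sigma_K. \tag{2.6}$$

*Proof.* It suffices to treat one rule. Let $\tau=d/20$. Since $d$ is even, for every real $t$ and $0\le j<d$,
$$\int_{\{s:\,st\ge1\}}s^j|s|^{-d-1}ds=\frac{t^{d-j}}{d-j}.$$
So if we replace $p(\omega,sx)$ in (2.5) by its Taylor polynomial of degree $d-2$ in $s$, then $\phi$ becomes
$$f(x)=\frac d2\sum_{j=0}^{d-2}\int\frac{\langle\xi_\omega,x\rangle^{d-j}}{d-j}\,\frac{\partial_x^jp(\omega,0)}{j!}\,d\omega .$$
Each integrand is a form of degree $d$ in $x$ and is integrable for every $x$. Hence $f\in\mathcal H_d$.

Let $\|x\|=1$. Only $|s|\ge1$ contributes, and the Taylor remainder has $L^1(d\omega)$ norm at most $(\tau|s|)^{d-1}/(d-1)!$. As $d\ge10$,
$$|f(x)-\phi(x)|\le\frac{d\,\tau^{d-1}}{(d-1)!}\le20d\,(e/20)^d\le e^{-d}.$$
With $q$ from (F2) we obtain $\phi\le f+e^{-d}q\le(1+2e^{-d/2})\|\cdot\|^d$. Dividing by $1+2e^{-d/2}$ gives $g$, and (2.2) gives (2.6). ∎

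## 3. Main result

**Theorem 3.1.** *Let $K\subset\mathbb R^n$ be compact with nonempty interior.*

(a) *A form $g\in\mathcal H_d$ with $g\le1$ on $K$ solves $\mathbf P_0$ if and only if $\int|x|^de^{-g}dx<\infty$ and*
$$\int_{\mathbb R^n}h\,e^{-g}dx=\sum_{i=1}^s\lambda_ih(x_i)-\sum_{j=1}^r\gamma_jh(u_j)\qquad(h\in\mathcal H_d) \tag{3.1}$$
*for some positive weights $\lambda_i,\gamma_j$, points $x_i\in K$ with $g(x_i)=1$, and unit vectors $u_j$ with $g(u_j)=0$. One can take $s+r\le\binom{n+d-1}{d}$.*

(b) *If $(n-3)(d-2)\le6$, then $g^*$ is positive definite. Hence $G^*$ is bounded and $r=0$.*

(c) *If $(n-3)(d-2)>6$, there is a set $K$ for which $G^*$ is unbounded and no measure on $K\cap\{g^*=1\}$ represents $L_{g^*}$.*

Next, let $\varepsilon(n,d)=\sup_K\rho_d(K)-1$, the supremum being over all symmetric convex bodies in $\mathbb R^n$.

**Theorem 3.2.** (a) *For $d\ge n$,*
$$c\,\frac{n^2}{d^2}\le\varepsilon(n,d)\le C\min\Big\{\frac nd,\frac{n^3}{d^2}\Big\}.$$

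(b) *For $d\ge n^5$, $\ \varepsilon(n,d)\le Cn^2\log^5n/d^2$.*

(c) *For $d\le n$, $\ c\sqrt{n/d}\le\varepsilon(n,d)\le C\sqrt{n/d}$.*

(d) *Fix $n$ and any positive sequence $\delta_d\to0$. The symmetric convex bodies with $\rho_d(K)>1+\delta_d/d^2$ for infinitely many $d$ form a dense $G_\delta$ set in the Hausdorff metric.*

The constructions behind the upper bounds occupy §§4 and 5. Both theorems are proved in §7.

### 3.1. On the contact points

Lasserre's identity is (3.1) with $r=0$. By Theorem 3.1 it holds for all $K$ precisely when $d=2$, or $n\le3$, or
$$(n,d)\in\{(4,4),(5,4),(6,4),(4,6),(4,8)\}.$$
When the centre $a$ of the sublevel set is also optimized, as in [12, §4], Theorem 3.1 applies to $K-a^*$ for every optimal centre $a^*$.

### Example

For quartics the identity fails even for convex bodies, in every dimension $n\ge7$. Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and $r=|y|$. Put
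$$g=r^4+t^2r^2,\qquad K=\{|t|\le\sqrt{8/3},\ \ r+a|t|\le1\},\qquad a=(\sqrt3-1)/\sqrt8 .$$
On the lateral boundary of $K$ we have $g=(1+s^2)/(1+as)^4$, where $s=|t|/r\in[0,\sqrt8]$. The cubic $((1+as)^4-1-s^2)/s$ is convex for $s\ge0$. It vanishes at $\sqrt8$ with derivative $(20-12\sqrt3)/8<0$, so it is positive on $[0,\sqrt8)$. Since $g$ increases strictly with $r$, we get $g\le1$ on $K$, with equality exactly on
$$V_0=\{t=0,\ r=1\}\quad\text{and}\quad V_1=\{t^2=8/3,\ r^2=1/3\}.$$

Under the probability density proportional to $e^{-g}$, the variable $r^4$ has a Gamma law of shape $(n-2)/4$. Given $y$, the variable $t$ is Gaussian with variance $1/(2r^2)$. So $r^4$, $t^2r^2$ and $t^4$ have means $(n-2)/4$, $1/2$ and $3/(n-6)$. These three forms span the quartics invariant under $\{\pm1\}\times O(n-1)$. Therefore, with $\nu_i$ the invariant probability on $V_i$,
$$\frac{L_g(h)}{\int e^{-g}}=\frac{4n-9}{16}\int h\,d\nu_0+\frac9{16}\int h\,d\nu_1-\Big(4-\frac3{n-6}\Big)h(e_1)\qquad(h\in\mathcal H_4).$$
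Carathéodory's theorem turns this into (3.1), so $g=g^*$. However, $h=t^2(8r^2-t^2)$ vanishes on $V_0\cup V_1$, while $L_g(h)>0$.

## 4. The convex case

In §§4 and 5, $K$ is a symmetric convex body satisfying (2.4), and $d\ge5n$.

Let $\tau=d/20$ and let $U$ be a random vector whose density $P$ is a $\tau$-kernel. By (F3), the choices $\Omega=\mathbb R^n$, $\xi_z=\ell_z$ and $p(z,y)=P(z-y)$ define a rule of bandwidth $\tau$.

**Lemma 4.1.** *For this rule there are functions $r_u$ on $\partial K$, $u\in\mathbb R^n$, such that $\phi=\mathbb E\,r_U^{-d}$ on $\partial K$ and*
$$1\le r_u\le1+2\|u\|,\qquad\int r_u^n\,d\sigma_K=\int(1+\langle\ell_x,u\rangle)_+^n\,d\sigma_K(x).$$

*Proof.* Let $K_u=\{y:\langle\ell_{y+u},y\rangle<1\}$. The number $\langle\ell_{sx+u},x\rangle$ is a subgradient of the convex function $s\mapsto\|sx+u\|$, so it is nondecreasing in $s$. Hence, once $s\langle\ell_{sx+u},x\rangle\ge1$ for some $s>0$, this persists for all larger $s$. Thus $K_u$ is star-shaped. Put $r_u(x)=\sup\{s>0:sx\in K_u\}$. The bounds on $r_u$ follow from
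$$\|y\|\ge\langle\ell_{y+u},y\rangle=\|y+u\|-\langle\ell_{y+u},u\rangle\ge\|y\|-2\|u\|. \tag{4.1}$$

The function $b(y)=\Pr[y\notin K_U]$ is even. Integrating in $s$ in (2.5) therefore gives $\phi=\mathbb E\,r_U^{-d}$.

Finally, (4.1) shows that $K_u+u=\{z:\|z\|<1+\langle\ell_z,u\rangle\}$. Computing the equal volumes of $K_u$ and $K_u+u$ in polar coordinates gives the last identity. ∎

**Proposition 4.2.** $\ \log\rho_d(K)\le400\,n^2(n+4)/d^2+e^{-d/2}$.

*Proof.* Take $P=P_\psi$ with $\psi(\xi)=(\tau^2/4-|\xi|^2)_+$. This is a radial $\tau$-kernel, and (2.3) gives $\mathbb E|U|^2=2n(n+4)/\tau^2$.

By Jensen's inequality, $\phi^{-n/d}\le\exp(\mathbb E\log r_U^n)$. The functional $F\mapsto\log\int e^Fd\sigma_K$ is convex, so Lemma 4.1 yields
$$\log\int\phi^{-n/d}d\sigma_K\le\mathbb E\log\int r_U^n\,d\sigma_K\le\mathbb E\log\int e^{n\langle\ell_x,U\rangle}d\sigma_K(x).$$
Condition on $|U|$ and move the average over the direction of $U$ inside the logarithm. Since $\int e^{\langle v,\theta\rangle}d\sigma(\theta)\le e^{|v|^2/2n}$ and $|\ell_x|^2\le n$, the last expression is at most $\frac{n^2}2\mathbb E|U|^2$. Now apply (2.6). ∎

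**Proposition 4.3.** *Some rule of bandwidth $d/20$ has $\phi\ge e^{-Cn}$ on $\partial K$. Hence there is $g\in\mathcal H_d$ with*
$$K\subset\{g\le1\}\subset e^{Cn/d}K.$$

*Proof.* Let $J=\frac\tau2K^\circ$ and take $P=|\widehat{1_J}|^2/((2\pi)^n\operatorname{vol}J)$. For $\theta\in\partial J^\circ$, the function
$$F(t)=\frac1{\operatorname{vol}J}\int_Je^{-it\langle\theta,\xi\rangle}d\xi$$
is even and entire, with $|F(t)|\le e^{|\operatorname{Im}t|}$ and $F(in)\ge1$. Apply the Poisson inequality at the point $in$ to $e^{it}F(t)$, which is bounded in the upper half-plane. As $\log|F|\le0$ on $\mathbb R$,
$$-n\le\frac1\pi\int_{\mathbb R}\frac{n\log|F(t)|}{n^2+t^2}\,dt\le\frac1{5\pi n}\int_n^{2n}\log|F(t)|^2\,dt.$$
Jensen's inequality now gives $\int_n^{2n}|F|^2t^{n-1}dt\ge n^ne^{-5\pi n}$. By polar integration and (F4),
$$\Pr[U\in2nJ^\circ]\ge(2\pi)^{-n}\operatorname{vol}J\operatorname{vol}J^\circ\;n^ne^{-5\pi n}\ge e^{-Cn}.$$
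On this event $\|U\|\le80n/d$, so $r_U^{-d}\ge e^{-160n}$. This proves the first claim, and Lemma 2.1 gives the second. ∎

## 5. An adaptive procedure

Proposition 4.2 uses the same kernel at every point. We gain almost a factor $n$ by first locating the point roughly and then choosing a kernel suited to the curvature there.

### 5.1. Concerning the choice of a kernel

For a matrix $H\succeq0$ define
$$\Lambda(H)=\inf\{\operatorname{tr}(H(TT^T)^{-1}):\ T\text{ invertible},\ \mathbb E\|T\zeta\|_*^2\le1\}.$$

**Lemma 5.1.** *There is a $5$-kernel $Q_H$, depending measurably on $H$, under which*
$$\mathbb E\langle HU,U\rangle\le C(\Lambda(H)+1),\qquad\mathbb E|U|^4\le Cn^4.$$

*Proof.* Let $T$ be the first admissible rational matrix, in a fixed enumeration, whose value is at most $\Lambda(H)+1$. Let $\gamma$ be the centred Gaussian density with covariance $A=(TT^T+I/n)/4$. By (2.4) and the triangle inequality, $\int\|\xi\|_*^2\gamma(\xi)\,d\xi\le1$. Hence $\langle Ax,x\rangle\le1$ on $K$, and so $\|v\|_*^2\le\langle A^{-1}v,v\rangle$.

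Put $\psi=\sqrt\gamma\,(2-\|\cdot\|_*)_+$. Then $\int\psi^2\ge1$ by Jensen's inequality, and
$$\int(\partial_v\psi)^2\le2\langle A^{-1}v,v\rangle+2\|v\|_*^2\le4\langle A^{-1}v,v\rangle .$$
By (2.3), the $4$-kernel $P_\psi$ has $\mathbb E\langle HU,U\rangle\le16(\Lambda(H)+1)$ and $\mathbb E|U|^2\le16n^2$.

Now let $\chi(u)=(\sin t/t)^2$ with $t=|u|/4n$. By the Paley–Wiener theorem its Fourier transform is supported in $\frac1{2n}B\subset K^\circ$. Also $1-t^2/3\le\chi\le\min\{1,t^{-2}\}$, so $\int\chi P_\psi\ge2/3$. The kernel $Q_H=\chi P_\psi/\int\chi P_\psi$ has the required properties. ∎

### 5.2. Concerning the average of $\Lambda$

For a $k$-dimensional subspace $E$, let $H_E$ be the restriction to $E$ of the quadratic form $H$. Put
$$v_E=\frac{\operatorname{vol}_k(K\cap E)}{\operatorname{vol}_k(B\cap E)},\qquad a_k(H)=\max_{\dim E=k}\big(v_E^2\det H_E\big)^{1/k}.$$

**Lemma 5.2.** $\ \Lambda(H)\le C\log^4n\,\sum_{k=1}^nk\,a_k(H)$.

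*Proof.* This proof does not use (2.4). Since $\Lambda$ is monotone and $a_k$ is continuous, we may assume $H\succ0$. Replacing $K$ by $H^{1/2}K$, we may assume $H=I$.

The infimum $\Lambda$ is then attained. By polar decomposition it is attained at a positive definite $T$. The derivative of $\operatorname{tr}(TT^T)^{-1}$ at $T$ in a direction $X$ is $-2\operatorname{tr}(T^{-3}X)$. The constraint is convex, so optimality gives
$$\operatorname{tr}(T^{-3}T')\le\operatorname{tr}T^{-2}=\Lambda\qquad\text{whenever }\ \mathbb E\|T'\zeta\|_*^2\le1.$$
By (F5), $\mathbb E\|T^{-3}\zeta\|^2\le\kappa^2\Lambda^2$ with $\kappa=C\log n$.

Let $s_1\ge\dots\ge s_n$ be the eigenvalues of $T^{-1}$. Let $E$ be spanned by the first $k$ eigenvectors, and let $\zeta_E$ be standard Gaussian in $E$. Then $T^{-3}\zeta$ has the law of $s_k^3\zeta_E$ plus an independent centred vector. Jensen's inequality, applied first to that vector and then on the unit sphere of $E$, gives
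$$\kappa^2\Lambda^2\ge s_k^6\,\mathbb E\|\zeta_E\|^2\ge s_k^6\,k\,v_E^{-2/k}\ge s_k^6\,k/a_k.$$
Hence $\Lambda=\sum s_k^2\le(\kappa\Lambda)^{2/3}\sum(a_k/k)^{1/3}$. By Hölder's inequality,
$$\Lambda\le\kappa^2\Big(\sum_k\frac{(k^2a_k)^{1/3}}k\Big)^3\le\kappa^2\Big(\sum_k\frac1k\Big)^2\sum_kk\,a_k.\qquad∎$$

**Lemma 5.3.** *Let $W\ge\|\cdot\|$ be a convex $C^2$ function whose gradient lies in $K^\circ$. Let $\nu$ be the probability with density proportional to $e^{-nW}$. Then*
$$\int\Lambda(\nabla^2W)\,d\nu\le Cn^2\log^5n.$$

*Proof.* Write $H=\nabla^2W$ and fix a subspace $E$ of dimension $k$. Let $W_0$ be the minimum of $W$ on a translate $y+E$. The gradient of $W|_{y+E}$ takes its values in the polar of $K\cap E$ in $E$, and it is injective where $\det H_E>0$. Moreover $W$ is $1$-Lipschitz for $\|\cdot\|$. Therefore
$$\int_{y+E}\det H_E\;e^{-nW}\le e^{-nW_0}\operatorname{vol}_k\big((K\cap E)^\circ\big),\qquad\int_{y+E}e^{-nW}\ge e^{-nW_0}\frac{k!}{n^k}\operatorname{vol}_k(K\cap E).$$
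Santaló's inequality and Fubini's theorem give
$$\int v_E^2\det H_E\,d\nu\le n^k/k!. \tag{5.1}$$

Let $\pm\omega_E\in\bigwedge^k\mathbb R^n$ be the simple $k$-vectors along $E$ of length $v_E$. Then $v_E^2\det H_E=\langle(\wedge^kH)\omega_E,\omega_E\rangle$, and $\wedge^kH\succeq0$. Apply (F1) to the compact spanning set of all $\pm\omega_E$. We obtain subspaces $E_i$ and weights $c_i$ of sum $\binom nk$, *independent of $H$*, such that
$$a_k(H)^k\le\sum_ic_i\,v_{E_i}^2\det H_{E_i}.$$
By (5.1),
$$\int a_k(H)\,d\nu\le\Big(\binom nk\frac{n^k}{k!}\Big)^{1/k}\le\Big(\frac{en}k\Big)^2.$$
Lemma 5.2 completes the proof. ∎

### 5.3. A rule in two stages

**Proposition 5.4.** *If $d\ge\max\{n^5,6400\,n^4\}$, then $\log\rho_d(K)\le Cn^2\log^5n/d^2$.*

*Proof.* **Step 1: the first stage.** Let $P_0$ be the density of $Y=n^{-2}\zeta+Y'$, where $Y'$ is independent of $\zeta$ and has density proportional to $e^{-4n^2\|y\|}$. Then $\log P_0$ is $4n^2$-Lipschitz for $\|\cdot\|$. The $k$th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{k!}$, so (2.4) gives
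$$\int|\partial_x^kP_0|\le(n^2\sqrt d\,\|x\|)^k\qquad(k\le d). \tag{5.2}$$
Also, $\mathbb Ee^{2n\|Y\|}\le(1-\frac1{2n})^{-n}\,\mathbb Ee^{2|\zeta|/\sqrt n}\le C$.

Let $\tilde P=e^{n\|\cdot\|}P_0/c_0$, where $c_0\in[1,C]$ makes it a probability density. Put $W=\|\cdot\|*\tilde P$. Then $W$ is convex, $\nabla W\in K^\circ$, and
$$\|\cdot\|\le W\le\|\cdot\|+C/n. \tag{5.3}$$
The function $\log\tilde P$ is $5n^2$-Lipschitz. In particular $\nabla\tilde P\in L^1$, so $H=\nabla^2W$ is continuous. Furthermore $e^{5n^2\|u\|}W-W(\cdot+u)$ is the convolution of the norm with a nonnegative function, hence convex. Thus
$$H(w+u)\preceq e^{5n^2\|u\|}H(w). \tag{5.4}$$

**Step 2: the second stage.** Let $P^w$ be $Q_{H(w)}$ rescaled to a $(d/80)$-kernel. Given $y$, draw $w=y+Y$, then draw $U$ with density $P^w$, and put $z=y+U$. We write $\Pr_y$ for the resulting law. This is the rule
$$p((w,z),y)=P_0(w-y)P^w(z-y),\qquad\xi_{(w,z)}=\ell_z.$$
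By (5.2), (F3) and Leibniz's formula, it has bandwidth $n^2\sqrt d+d/80\le d/40$.

Let $D(y,u)=\|y\|-\langle\ell_{y+u},y\rangle$. By (4.1), $0\le D\le2\|u\|$ and
$$\int\tilde P(w-y)D(y,u)\,dy=W(w)-W(w+u)+\langle\nabla W(w+u),u\rangle .$$
If $\|u\|\le n^{-2}$, this is at most $C\langle H(w)u,u\rangle$, by Taylor's formula and (5.4). Otherwise it is at most $2\|u\|\le2n^8|u|^4$.

Let $\mu$ be the probability density proportional to $e^{-n\|y\|}$, and let $\bar D(y)$ be the mean of $D(y,U)$ under $\Pr_y$. We have $\mu(y)P_0(w-y)\le c_0\,\mu(w)\tilde P(w-y)$. By (5.3) we also have $\mu\le C\nu$, with $\nu$ as in Lemma 5.3. Lemmas 5.1 and 5.3 therefore give
$$\int\bar D\,d\mu\le\frac C{d^2}\int(\Lambda(H)+1)\,d\nu+\frac{Cn^{12}}{d^4}\le\frac{Cn^2\log^5n}{d^2}. \tag{5.5}$$

**Step 3: choice of a scale.** For $0<t\le2$, the densities $p(\omega,ty)$ define a rule of bandwidth $d/20$. Let $b_t,\phi_t$ be its functions (2.5), and put $\beta=\sqrt d\ge2n$. For any measurable $f$ with values in $[0,1]$,
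$$d\int_1^\infty f(s)\,s^{-d-1}ds\ge\Big(\beta\int_1^\infty f(s)\,s^{-\beta-1}ds\Big)^{d/\beta}.$$
Indeed, in the variable $v=s^{-\beta}\in(0,1)$ the left side integrates $f$ against the increasing weight $\frac d\beta v^{d/\beta-1}$. For given $\int f\,dv$, it is smallest when $f$ is the indicator of an initial interval.

Apply this with $f(s)=\frac12(b_t(sx)+b_t(-sx))$, use the symmetry of $\sigma_K$, and rescale $s$. We get
$$\int(1-\phi_t^{\beta/d})\,d\sigma_K\le\beta\int\!\!\int_t^\infty(t/s)^\beta\,{\Pr}_{sx}[D(sx,U)>s-t]\,\frac{ds}s\,d\sigma_K(x). \tag{5.6}$$
The range $s>3$ contributes at most $(2/3)^\beta$.

We average (5.6) over $t\in(0,2]$ with the weight $m(t)=t^ne^{-nt}$, using three facts.

- For $t\le s\le3$ we have $m(t)(t/s)^\beta\le m(s)$, because $\beta\ge2n$.
- We have $\int_0^s\Pr_{sx}[D>s-t]\,dt\le\bar D(sx)$.
- Let $m_0=\int_0^\infty m(s)\,ds=\int_0^\infty m(s)\,ds/s$. Then $d\mu=m(s)\,ds\,d\sigma_K/(m_0s)$, and $\int_0^2m\ge m_0/4$ by Markov's inequality.

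It follows that for some $t$,
$$\int(1-\phi_t^{\beta/d})\,d\sigma_K\le4\beta\int\bar D\,d\mu+(2/3)^\beta. \tag{5.7}$$

**Step 4: the volume.** Let $\phi_0$ be the function of Proposition 4.3. Put $\phi=(1-\frac1d)\phi_t+\frac1d\phi_0$ and $F=\phi^{\beta/d}$. On $\partial K$ we have $e^{-Cn}/d\le\phi\le1$, so $c\le F\le1$. Hence
$$\phi^{-n/d}=F^{-n/\beta}\le1+\frac{Cn}\beta(1-F),\qquad1-F\le\frac{2\beta}{d^2}+1-\phi_t^{\beta/d}.$$
By (2.6) and (5.7),
$$\log\rho_d(K)\le e^{-d/2}+C\Big(d^{-2}+\int\bar D\,d\mu+(2/3)^{\sqrt d}\Big).$$
Now apply (5.5). ∎

## 6. Conclusion

The solution of $\mathbf P_0$ always has a finite certificate of optimality, provided its real zeros are admitted together with the contact points. For symmetric convex bodies in fixed dimension, the worst relative excess volume has exact order $d^{-2}$.

The dependence on the dimension is not completely settled. A factor $\log^5n$ remains for $d\ge n^5$, and for $n<d<n^5$ our bounds differ by a factor of order $\min\{d/n,n\}$. We do not know whether $\varepsilon(n,d)\le Cn^2/d^2$ for all $d\ge n$.

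## 7. Appendix

### 7.1. Proof of Theorem 3.1

We write $\delta_x$ for the functional $h\mapsto h(x)$ on $\mathcal H_d$. By (2.1), $\mathbf P_0$ amounts to minimizing $\int e^{-g}$. This integral is finite only if $g\ge0$.

(a) Suppose that (3.1) holds, with any number of terms. Let $f\ge0$ be a form with $f\le1$ on $K$. By convexity of the exponential,
$$\int e^{-f}-\int e^{-g}\ge L_g(g-f)=\sum_i\lambda_i(1-f(x_i))+\sum_j\gamma_jf(u_j)\ge0.$$
So $g$ is optimal.

Conversely, let $g=g^*$, $V=K\cap\{g=1\}$ and $Z=\{|u|=1,\ g(u)=0\}$. Call $h\in\mathcal H_d$ *admissible* if $h<0$ on $V$ and $h>0$ on $Z$. For such $h$, compactness shows that $g+th$ is positive definite and at most $1$ on $K$ for all $t$ in some interval $(0,t_0]$. The quotients $(e^{-g-th}-e^{-g})/t$ are integrable, have nonnegative integrals, and decrease to $-he^{-g}$ as $t\downarrow0$. By monotone convergence, $he^{-g}$ is integrable and
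$$\int he^{-g}dx\le0. \tag{7.1}$$

For small $\eta>0$ the form $h_0=\eta|x|^d-g$ is admissible. Since $ge^{-g}$ is integrable, so is $|x|^de^{-g}$.

Let $\mathcal C$ be the convex cone generated by the compact set
$$\mathcal A=\{\delta_x:x\in V\}\cup\{-\delta_u:u\in Z\}.$$
Every element of $\mathcal A$ is negative at $h_0$, so $\mathcal C$ is closed. If every element of $\mathcal A$ is nonpositive at $h$, then $h+\epsilon h_0$ is admissible for all $\epsilon>0$, and (7.1) gives $L_g(h)\le0$. By separation, $L_g\in\mathcal C$. Carathéodory's theorem for cones gives (3.1) with $s+r\le N$.

(b) If $g^*$ vanishes at a unit vector $u$, so does its gradient. Hence $g^*(\theta)=O(|\theta-u|^2)$ on the sphere. By (a) and (2.1), $|\theta-u|^{-2(1+n/d)}$ is then $\sigma$-integrable. This means $2(1+n/d)<n-1$, which is equivalent to $(n-3)(d-2)>6$.

(c) Let $g=(x_2^2+\dots+x_n^2)|x|^{d-2}$. On the sphere, $g$ is comparable to the squared distance to $\{\pm e_1\}$. The computation in (b) therefore shows that $L_g$ is defined.

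The convex cone generated by $\{\delta_x:g(x)=1\}$ has the nonnegative forms as its dual cone. The functional $L_g$ is positive on every nonzero nonnegative form, so it is an interior point of the first cone. Hence it is interior to the cone $\mathcal C_X$ generated by $\{\delta_x:x\in X\}$ for some finite $X\subset\{g=1\}$.

Evaluation at $g$ shows that $\delta_{e_1}\notin\mathcal C_X$. As $\mathcal C_X$ is closed, there is $\gamma>0$ for which $L_g+\gamma\delta_{e_1}$ lies on its boundary. A supporting hyperplane there is given by a form $h$ with
$$h\ge0\ \text{ on }X,\qquad L_g(h)+\gamma h(e_1)=0,\qquad L_g(h)>0.$$
Write $L_g+\gamma\delta_{e_1}=\sum\lambda_i\delta_{x_i}$ with $\lambda_i>0$ and $x_i\in X$. Then $h(x_i)=0$ for every $i$.

Take $K=\frac12B\cup\bigcup_i[-x_i,x_i]$. By (a), $g$ is its optimal form, and $G^*$ contains the line $\mathbb Re_1$. The form $h$ vanishes on the contact set $\{\pm x_i\}$, while $L_g(h)>0$. So no measure on that set represents $L_g$. ∎

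### 7.2. Proof of Theorem 3.2

**Upper bounds.** For $d<5n$, the bounds in (a) and (c) follow from (F2). For $d\ge5n$, part (a) follows from Propositions 4.2 and 4.3. Here we use that $\log\rho_d$ is bounded, and hence comparable to $\rho_d-1$. Part (b) follows from Proposition 5.4 if $n\ge6400$, and from (a) otherwise.

**Contact polytopes.** Let $g\in\mathcal H_d$ be positive definite with $G=\{g\le1\}$ convex. Then $g$ solves $\mathbf P_0$ for $K=G$, so (3.1) holds with $r=0$ and $s\le N$. The points $x_i$ span $\mathbb R^n$, because $L_g(\langle v,\cdot\rangle^d)>0$ for $v\ne0$. The same identity shows that $g$ is also optimal for $\Pi=\operatorname{conv}\{\pm x_i\}$. Therefore
$$\rho_d(\Pi)^n=\operatorname{vol}G/\operatorname{vol}\Pi. \tag{7.2}$$

**Lower bound in (a).** Take $G=B$. Under $\sigma$, each variable $1-\langle\theta,x_i\rangle^2$ has density proportional to $u^{(n-3)/2}(1-u)^{-1/2}$ on $(0,1)$. It is therefore at most $u$ with probability at most $u^{(n-1)/2}$. By Urysohn's inequality and a union bound,
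$$1-\rho_d(\Pi)^{-2}\ge\int\min_i\big(1-\langle\theta,x_i\rangle^2\big)\,d\sigma\ge\int_0^1\big(1-Nu^{(n-1)/2}\big)_+du=\frac{n-1}{n+1}N^{-2/(n-1)}.$$
Since $N\le(e(n+d-1)/(n-1))^{n-1}$, we obtain, for all $n$ and $d$,
$$\varepsilon(n,d)\ge\frac1{6e^2}\Big(\frac{n-1}{n+d-1}\Big)^2. \tag{7.3}$$

**Lower bound in (c).** Let $K$ be the unit ball of the $\ell_1$ norm, so that $0\le g^*\le\|\cdot\|_1^d$. By the polarization formula, every entry of the symmetric tensor of $g^*$ is at most $d^d/d!\le e^d$ in absolute value. All monomials have nonnegative $\sigma$-mean. Hence
$$\int g^*d\sigma\le e^d\int(\theta_1+\dots+\theta_n)^d\,d\sigma\le e^dd^{d/2}.$$
Jensen's inequality in (2.2), written for the ball, gives $\operatorname{vol}G^*\ge(e\sqrt d)^{-n}\operatorname{vol}B$. Since $\operatorname{vol}B\ge(2/\sqrt n)^n$ and $\operatorname{vol}K\le(2e/n)^n$, we get $\rho_d(K)\ge e^{-2}\sqrt{n/d}$. This proves the bound when $n/d$ is large, and (7.3) covers the remaining $d\le n$.

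**Part (d).** The optimal volume is monotone in $K$ and homogeneous under dilations, so $\rho_d$ is continuous. Hence
$$\mathcal U_m=\{K:\ \rho_d(K)>1+\delta_d/d^2\ \text{ for some even }d\ge m\}$$
is open. The symmetric convex bodies form a locally compact space. By Baire's theorem it suffices to show that each $\mathcal U_m$ is dense.

Consider the bodies $G=\{h\le1\}$ with $h=\sum_i\langle v_i,x\rangle^k+\eta|x|^k$, where $k$ is even and $\eta>0$. They approximate every symmetric polytope, so they are dense. Their boundaries are smooth with positive curvature.

Fix such a body. For each multiple $d$ of $k$, let $\Pi_d\subset G$ be the contact polytope of $h^{d/k}$. By (7.2) and the upper bound in (a), $\operatorname{vol}\Pi_d\to\operatorname{vol}G$, so $\Pi_d\to G$. On the other hand, $\Pi_d$ has $O(d^{n-1})$ vertices. By (F6) and (7.2), $\rho_d(\Pi_d)\ge1+c_G'/d^2$ for some $c_G'>0$. Thus $\Pi_d\in\mathcal U_m$ for all large multiples $d$ of $k$, and $\mathcal U_m$ is dense. ∎
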